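# A Short Proof of a Corrected Consistency Theorem for Demand Estimation with Unobserved Lost Sales

Claude

*Autonomous unpublished manuscript*

We give a short proof of the consistency theorem of Subramanian and Harsha for loss-minimization estimates of logit demand with unobserved lost sales, after making a necessary correction to its statement. Two identities eliminate the imputed lost shares, and computing lost sales in two ways identifies the parameters. Under the original two identification assumptions, and for a convex loss that vanishes only at zero, the estimates converge to the truth if and only if the imputed shares stay away from 0 and 1. The original proof uses this condition without stating it, and an example with one product and five periods shows that the theorem is false without it. Under the same assumptions, we also prove that the condition holds automatically for all true parameters outside a set of Lebesgue measure zero.

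*Key words:* Multinomial logit, Censored demand, Consistency, Identification, Minimum distance estimation

## 1. Introduction

Sales records omit the customers who leave without buying. A seller who sees sales fall therefore cannot tell directly whether fewer customers came or fewer of them bought. Subramanian and Harsha (2021), henceforth SH, separate these effects by making the lost share of each period a decision variable and fitting it jointly with an arrival model and a choice model.

Their main result, Theorem 1, concerns the continuous version of this method, called LM-C. It makes three claims as the amount of data per period grows: the loss at the true parameters tends to zero, the optimal loss tends to zero, and, under two identification assumptions, the estimates tend to the true parameters. Our references to SH's statements and equations are to their manuscript version.

**Contributions:** We prove the first two claims as stated. The third is false as stated, because the estimates can escape to infinity while fitting the sales perfectly. For losses that vanish only at zero, such as the L1 and L2 losses, and under SH's two assumptions, we establish the following.

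1. The estimates converge to the truth exactly when the imputed lost shares do not accumulate at 0 or 1 (Theorem 1). This is the simplified proof, and all of it is in Appendix A.1. It uses two elementary lemmas and the Bolzano–Weierstrass theorem, and it also covers approximate minimizers.
2. For any fixed covariates and assortments, and for almost every true parameter, the third claim holds with no condition on the lost shares (Theorem 2).
3. At an exceptional parameter the third claim can fail, even with Poisson sales and L1 or L2 loss (Proposition 1).

The last two results settle a case that the original proof does not treat. The proof of the first does not depend on them.

### 1.1. Background and related literature

**Estimation without no-purchase data:** Talluri and van Ryzin (2004) and Newman et al. (2014) estimate a constant arrival rate together with a choice model by likelihood methods. Abdallah and Vulcano (2021) allow period-specific rates when a market share is known. Li et al. (2025) develop moment estimators for revenue-managed data, and Wang et al. (2026) obtain identification from unobserved stockouts. These papers study other estimators. The only earlier consistency argument for LM-C that we know is SH's own, which Table 1 compares with ours.

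| Step | SH, Appendix A.1 | This paper, Appendix A.1 |
|---|---|---|
| Optimal loss tends to zero | Argument that a minimizer exists, then comparison with the truth | Comparison with the truth |
| Handling the lost shares | Reduction to complete information along a subsequence | Two identities, valid at every sample size |
| Statistical results invoked | Consistency of Berkson's estimator and of the arrival estimator | None beyond convergence of sales rates |
| Identification | Elimination in the limiting equations, then block matrix inversion | Lost sales computed in two ways |
| Shares tending to 0 or 1 | Tacitly excluded | Excluded by a necessary and sufficient condition |

**Table 1** The steps of the two proofs.

**Sources of the ideas:** The log-ratio transformation goes back to Berkson (1953); see also Berry (1994). Deducing consistency from compactness and identification is classical (Wald 1949), as is minimum distance estimation (Wolfowitz 1957). We keep SH's comparison argument for the second claim. The relation reached in our Lemma 2 is their Eq. (A.5), derived more directly.

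For Theorem 2 we borrow from exponential families the idea that a limit at infinity is a model with some outcomes deleted (Geyer 2009, Fienberg and Rinaldo 2012). The dimension count there parallels the work of Jelonek (1993) on values at which a polynomial map is not proper.

## 2. Demand functions under the logit model

Fix a finite set $\mathcal T$ of periods and a finite set $M$ of products. Period $t$ has a nonempty assortment $S_t\subseteq M$, product attributes $X_{mt}\in\mathbb R^{k_m}$ for $m\in S_t$, and arrival attributes $Y_t\in\mathbb R^l$. We call these data the *design*.

The parameter is $\theta=(\beta,\gamma)\in\mathbb R^d$, where $\beta=(\beta_m)_{m\in M}$ and $d=\sum_m k_m+l$. Customers arrive at rate $e^{\gamma^TY_t}$. The no-purchase probability, the lost sales rate and the demand rate for $m\in S_t$ are

$$
p_t(\beta)=\frac1{1+\sum_{m\in S_t}e^{\beta_m^TX_{mt}}},\qquad
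\lambda_t(\theta)=e^{\gamma^TY_t}p_t(\beta),\qquad
D_{mt}(\theta)=\lambda_t(\theta)\,e^{\beta_m^TX_{mt}}. \tag{2.1}
$$

Each arrival either buys or is lost, so

$$
\lambda_t(\theta)+\sum_{m\in S_t}D_{mt}(\theta)=e^{\gamma^TY_t}. \tag{2.2}
$$

Let $F(\theta)=(\ln D_{mt}(\theta))_{t\in\mathcal T,\,m\in S_t}$ be the vector of log demands. The true parameter is $\theta^*=(\beta^*,\gamma^*)$, and the true lost shares are $f_t^*=p_t(\beta^*)\in(0,1)$. Logarithms of vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm.

## 3. Estimation with an unobserved no-purchase option

We recall the estimator in Section 3.1, state the consistency theorem in Section 3.2, and examine the condition on the lost shares in Section 3.3.

### 3.1. The loss-minimization method

Each period consists of $N$ unit intervals, over which product $m$ has total sales $\bar s_{mt}$. Put $q_{mt}=\bar s_{mt}/N$ and $Q_t=\sum_{m\in S_t}q_{mt}$, with the dependence on $N$ suppressed. For a parameter $\theta$ and imputed lost shares $f\in(0,1)^{\mathcal T}$, the share and size residuals are

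$$
a_{mt}=\ln\frac{q_{mt}(1-f_t)}{Q_tf_t}-\beta_m^TX_{mt},\qquad
b_t=\ln\frac{Q_t}{1-f_t}-\gamma^TY_t. \tag{3.1}
$$

SH's estimator minimizes

$$
Z_N(\theta,f)=\sum_{t\in\mathcal T}\sum_{m\in S_t}\mathcal L[a_{mt}]+\sum_{t\in\mathcal T}\mathcal L[b_t]
\quad\text{over }\ \mathbb R^d\times(0,1)^{\mathcal T}. \tag{LM-C}
$$

The loss $\mathcal L$ is continuous, convex and nonnegative, with $\mathcal L[0]=0$ and $\mathcal L[x]\to\infty$ as $|x|\to\infty$.

As in SH's Eq. (A.1), our standing hypothesis on the sales is

$$
q_{mt}\to D_{mt}(\theta^*)\quad\text{as }N\to\infty,\qquad m\in S_t,\ t\in\mathcal T. \tag{3.2}
$$

In particular, the residuals are defined for all large $N$. Our theorems apply to each data sequence satisfying (3.2). They therefore hold almost surely when sales in the unit intervals of each period are i.i.d. with the model's mean.

### 3.2. Consistency of the estimator

The following are SH's two assumptions in our notation.

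**ASSUMPTION 1.** *For each $m\in M$ there is a set $K_m$ of $k_m$ periods offering $m$ such that $\{X_{mt}:t\in K_m\}$ is a basis of $\mathbb R^{k_m}$. The vectors $Y_t$ with $t\in\bigcup_m(\mathcal T\setminus K_m)$ span $\mathbb R^l$.*

Expand $X_{mt}=\sum_{t'\in K_m}\eta^m_{tt'}X_{mt'}$. Wherever the argument of the logarithm is positive, define

$$
w_t(\gamma)=\ln\left[1+\frac{e^{(\gamma-\gamma^*)^TY_t}-1}{f_t^*}\right].
$$

**ASSUMPTION 2.** *For some choice of the sets $K_m$ in Assumption 1, the only solution of*

$$
w_t(\gamma)=\sum_{t'\in K_m}\eta^m_{tt'}\,w_{t'}(\gamma),\qquad m\in S_t,\ t\in\mathcal T\setminus K_m, \tag{3.3}
$$

*is $\gamma=\gamma^*$.*

Call a sequence $f^N$ *interior* if $0<\liminf_N f^N_t\le\limsup_N f^N_t<1$ for every $t$.

**THEOREM 1.** *Under (3.2), the following hold as $N\to\infty$.*

1. *$Z_N(\theta^*,f^*)\to0$.*
2. *$\inf Z_N\to0$.*
3. *Suppose that Assumptions 1 and 2 hold and that $\mathcal L$ vanishes only at zero. Let $(\theta^N,f^N)$ be minimizers of LM-C or, more generally, any points with $Z_N(\theta^N,f^N)\to0$. Then $(\theta^N,f^N)\to(\theta^*,f^*)$ if and only if $f^N$ is interior.*

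Appendix A.1 contains the proof. The idea is that small residuals force predicted demand to be close to observed sales, whatever the imputed shares are. It then suffices to check that demand determines the parameter.

Part 3 states two conditions that SH's proof uses implicitly. Neither can be omitted.

- *The loss vanishes only at zero.* SH use this to turn zero losses into equations. For $\mathcal L[x]=\max(|x|-1,0)$, every point of a fixed neighborhood of $(\theta^*,f^*)$ is a minimizer for large $N$, so consistency fails.
- *The lost shares are interior.* SH take a subsequential limit $\hat f_t$ of numbers in $(0,1)$. Their Eqs. (A.3)–(A.4) then divide by $\hat f_t$ and $1-\hat f_t$, which requires that the limit is not an endpoint. Proposition 1 below shows that this does not follow from the assumptions.

SH's mixed-integer formulation confines the lost shares to $[\epsilon,1-\epsilon]$. The same bounds make the continuous estimator consistent if they contain the true shares.

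**COROLLARY 1.** *Suppose that (3.2) and Assumptions 1 and 2 hold, that $\mathcal L$ vanishes only at zero, and that $f^*\in[\epsilon,1-\epsilon]^{\mathcal T}$ for some $\epsilon>0$. Then minimizers of $Z_N$ over $\mathbb R^d\times[\epsilon,1-\epsilon]^{\mathcal T}$ exist for large $N$ and converge to $(\theta^*,f^*)$.*

### 3.3. Extension to unrestricted lost shares

For almost every true parameter, no bounds are needed and SH's conclusion holds as they state it.

**THEOREM 2.** *For every design there is a Lebesgue null set $E\subset\mathbb R^d$ with the following property. Suppose that $\theta^*\notin E$, that (3.2) and Assumptions 1 and 2 hold, and that $\mathcal L$ vanishes only at zero. Then LM-C has a minimizer for all large $N$. Moreover, every sequence with $Z_N(\theta^N,f^N)\to0$, and hence every sequence of minimizers, converges to $(\theta^*,f^*)$.*

The proof is in Appendix A.2. The next result, proved in Appendix B, shows that the exceptional set cannot be dropped.

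**PROPOSITION 1.** *Let one product be offered in periods $t=1,\dots,5$, with*

$$
X_t=(1,\ln t),\qquad Y_t=(1,\ln(1+t)),\qquad \beta^*=\gamma^*=(0,1),
$$

*so that $D_t(\theta^*)=t$. Let $\mathcal L[x]=|x|^k$ with $k\in\{1,2\}$. Assumptions 1 and 2 hold, yet there is a neighborhood $W$ of $\theta^*$ with the following properties.*

1. *If the $\bar s_t$ are independent Poisson variables with means $Nt$, then, with probability bounded away from zero for large $N$, all sales are positive and LM-C has no minimizer with $\theta\in W$.*
2. *There are positive integer sales satisfying (3.2) such that LM-C has a minimizer for every $N$, but for infinitely many $N$ has none with $\theta\in W$.*

Here the true market has arrival rate $1+t$ and purchase probability $t/(1+t)$. A market with arrival rate $1/s$ and purchase probability $st/(1+st)$ produces nearly the same sales when $s$ is small. Assumption 2 does not exclude this rival, because its demand equals the true demand only in the limit $s\to0$.

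## Appendix A: Proofs of the theorems

### A.1. Proof of Theorem 1

For a point $(\theta,f)$, let $\rho$ be the largest absolute value of the residuals in (3.1).

**LEMMA 1.** *For all positive sales and all $(\theta,f)$,*

$$
\left|\ln\frac{f_t}{p_t(\beta)}\right|\le\rho\qquad\text{and}\qquad\|\ln q-F(\theta)\|\le3\rho .
$$

*If $f=p(\beta)$, then also $\rho\le2\|\ln q-F(\theta)\|$.*

*Proof.* By (3.1), $e^{\beta_m^TX_{mt}+a_{mt}}=(q_{mt}/Q_t)(1/f_t-1)$. Summing over $m\in S_t$ gives

$$
\frac1{f_t}=1+\sum_{m\in S_t}e^{\beta_m^TX_{mt}+a_{mt}}. \tag{A.1}
$$

The right side lies between $e^{-\rho}/p_t(\beta)$ and $e^{\rho}/p_t(\beta)$, which is the first bound. Adding the two residuals gives

$$
\ln q_{mt}-F_{mt}(\theta)=a_{mt}+b_t+\ln\frac{f_t}{p_t(\beta)}, \tag{A.2}
$$

and the second bound follows. If $f=p(\beta)$, then $b_t=\ln\big(\sum_mq_{mt}\big/\sum_mD_{mt}(\theta)\big)$, so $|b_t|\le\|\ln q-F(\theta)\|$. Eq. (A.2) now gives the last bound. □

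**LEMMA 2.** *Under Assumptions 1 and 2, $F(\theta)=F(\theta^*)$ implies $\theta=\theta^*$.*

*Proof.* The demands agree, so (2.2) gives $\lambda_t(\theta)-\lambda_t(\theta^*)=e^{\gamma^TY_t}-e^{\gamma^{*T}Y_t}$. Dividing by $\lambda_t(\theta^*)=e^{\gamma^{*T}Y_t}f_t^*$ yields the first equality below. The second is read off from the formula for $D_{mt}$ in (2.1):

$$
w_t(\gamma)=\ln\frac{\lambda_t(\theta)}{\lambda_t(\theta^*)}=(\beta_m^*-\beta_m)^TX_{mt},\qquad m\in S_t.
$$

The right side is linear in $X_{mt}$, so $\gamma$ solves (3.3) and must equal $\gamma^*$. Then every $w_t(\gamma)$ is zero, and Assumption 1 gives $\beta=\beta^*$. □

**Proof of parts 1 and 2:** By (3.2) and the last bound in Lemma 1, the residuals at $(\theta^*,f^*)$ tend to zero. Hence $0\le\inf Z_N\le Z_N(\theta^*,f^*)\to0$.

**Proof of part 3:** For $|x|\ge\delta>0$, convexity gives $\mathcal L[x]\ge\min(\mathcal L[\delta],\mathcal L[-\delta])>0$. So the residuals at $(\theta^N,f^N)$ tend to zero, and Lemma 1 and (3.2) give

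$$
F(\theta^N)\to F(\theta^*),\qquad f^N_t/p_t(\beta^N)\to1. \tag{A.3}
$$

Suppose that $f^N$ is interior. Then the logarithms in (3.1) are bounded, and hence so are $(\beta^N_m)^TX_{mt}$ and $(\gamma^N)^TY_t$. By Assumption 1, $\theta^N$ is bounded.

By (A.3), continuity of $F$ and Lemma 2, the only possible limit point of $\theta^N$ is $\theta^*$. Being bounded, $\theta^N$ converges to $\theta^*$, and (A.3) gives $f^N\to f^*$.

Conversely, a sequence converging to $f^*\in(0,1)^{\mathcal T}$ is interior. □

**Proof of Corollary 1:** Fix $N$ with positive sales. On a sublevel set of $Z_N$ the residuals are bounded. If also $f\in[\epsilon,1-\epsilon]^{\mathcal T}$, then $\theta$ is bounded, as above. The restricted sublevel sets are thus compact, and the minimum is attained. It is at most $Z_N(\theta^*,f^*)$, which tends to zero, so part 3 applies. □

### A.2. Proof of Theorem 2

We use the inverse function theorem and three standard facts. For the first see Mityagin (2020), and for the others see Lee (2013, Chapters 4 and 6).

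- A real analytic function on $\mathbb R^d$ that is not identically zero has a null zero set.
- A smooth image of $\mathbb R^{d-1}$ in $\mathbb R^d$ is null, and diffeomorphisms preserve null sets.
- A smooth map of constant rank $r<d$ on an open subset of $\mathbb R^d$ has fibers that are manifolds of dimension $d-r$.

Let $B$ be the set of finite limits of sequences $F(\theta^n)$ with $\|\theta^n\|\to\infty$.

**Step 1: $B$ is covered by finitely many smooth images of $\mathbb R^{d-1}$.** Take such a sequence. Write $v_{mt}=\beta_m^TX_{mt}$ for the utility of product $m$, and $v_{\emptyset t}=0$ for that of the no-purchase option. Pass to a subsequence along which, in each period, one fixed option $j_t\in S_t\cup\{\emptyset\}$ has the largest utility and every difference $z_{jt}=v_{jt}-v_{j_tt}$ converges in $[-\infty,0]$. Let $J_t$ be the set of options for which this limit is finite. It contains $j_t$. We have

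$$
F_{mt}(\theta)=\big(\gamma^TY_t+z_{mt}\big)-\ln\sum_{j\in S_t\cup\{\emptyset\}}e^{z_{jt}}. \tag{A.4}
$$

The left side and the logarithm have finite limits, so the term in parentheses does too.

Let $\Lambda$ be the linear map that sends $\theta$ to the list of all $\gamma^TY_t+z_{mt}$ with $m\in S_t$ and all $z_{jt}$ with $j\in J_t$. The sequence $\Lambda\theta^n$ converges. The range of $\Lambda$ is closed, so the limit equals $\Lambda\bar\theta$ for some $\bar\theta$. Since $\theta^n$ is unbounded, $\Lambda$ has a nonzero kernel. By moving $\bar\theta$ along the kernel, we may make one of its coordinates zero.

By (A.4), $\lim F(\theta^n)=F^J(\bar\theta)$, where

$$
F^J_{mt}(\theta)=\gamma^TY_t+v_{mt}-\ln\sum_{j\in J_t}e^{v_{jt}}.
$$

There are finitely many families $J=(J_t)$ and $d$ coordinate hyperplanes, which proves the claim.

**Step 2: The exceptional set.** Let $r$ be the maximum rank of the Jacobian of $F$, and let $R$ be the open set on which it is attained. The minors of the Jacobian are analytic, so $R^c$ is null.

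If $r<d$, no point of $R$ is alone in its fiber. By Lemma 2, Assumptions 1 and 2 cannot both hold at such a point, and we take $E=R^c$.

If $r=d$, cover $R$ by countably many open sets $U$, on each of which some $d$ coordinates of $F$ form a diffeomorphism onto an open set. By Step 1, the projection of $B$ onto those coordinates is null, so $U\cap F^{-1}(B)$ is null. We take $E=R^c\cup F^{-1}(B)$.

In both cases $E$ is null and depends only on the design, and the hypotheses of the theorem imply $F(\theta^*)\notin B$.

**Step 3: Convergence and existence.** Let $Z_N(\theta^N,f^N)\to0$. The derivation of (A.3) did not use interiority, so (A.3) holds. Since $F(\theta^*)\notin B$, the sequence $\theta^N$ is bounded. Lemma 2 and (A.3) then give $(\theta^N,f^N)\to(\theta^*,f^*)$, as before.

Let $V$ be a compact neighborhood of $(\theta^*,f^*)$ in $\mathbb R^d\times(0,1)^{\mathcal T}$. Suppose that for infinitely many $N$ some point outside $V$ had loss at most $Z_N(\theta^*,f^*)$. These points, with $(\theta^*,f^*)$ used for the other $N$, would form a sequence with vanishing loss that does not converge to $(\theta^*,f^*)$. This is impossible. For large $N$, a minimizer of the continuous function $Z_N$ on $V$ is therefore a global minimizer. □

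## Appendix B: Proof of Proposition 1

**The assumptions hold:** Assumption 1 holds with $K=\{1,2\}$. Write $\gamma=(\gamma_0,g)$. Since $f_t^*=1/(1+t)$, we have $w_t(\gamma)=\ln[e^{\gamma_0}(1+t)^g-t]$. System (3.3) says that $w_t(\gamma)$ is affine in $\ln t$. That is, for some $C>0$ and $u\in\mathbb R$,

$$
\ln(t+Ct^u)-g\ln(1+t)-\gamma_0=0,\qquad t=1,\dots,5. \tag{B.1}
$$

By Rolle's theorem, the derivative of the left side in $t$ has at least four positive zeros. Multiplied by $t(1+t)(t+Ct^u)$, this derivative equals

$$
t+(1-g)t^2+uCt^u+(u-g)Ct^{u+1}. \tag{B.2}
$$

A nonzero combination of at most four real powers of $t$ has at most three positive zeros. (Divide by one of the powers, differentiate, and apply Rolle's theorem inductively.) So (B.2) vanishes identically.

After collecting equal powers, the coefficient of $t$ in (B.2) is $1$ if $u\notin\{0,1\}$ and is $1+C$ if $u=1$. Hence $u=0$, and (B.2) becomes $(1-gC)t+(1-g)t^2$. Thus $g=C=1$, and (B.1) gives $\gamma_0=0$. This proves Assumption 2.

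**A rival family:** Put $y_t(s)=\ln t-\ln(1+st)$. Then $y(0)=F(\theta^*)$. For $s>0$ we have $y(s)=F(\theta(s))$, where

$$
\beta(s)=(\ln s,\,1),\qquad\gamma(s)=(-\ln s,\,0).
$$

We claim that there are a constant $c>0$ and a neighborhood $W$ of $\theta^*$ such that, for all sufficiently small $s>0$,

$$
\inf_{\theta\in W}\|F(\theta)-y(s)\|\ge cs. \tag{B.3}
$$

The map $(\theta,s)\mapsto F(\theta)-y(s)$ is smooth near $(\theta^*,0)$ and vanishes there. It therefore suffices to show that its $5\times5$ Jacobian at that point is nonsingular. The columns are the values at $t=1,\dots,5$ of

$$
\frac1{1+t},\qquad\frac{\ln t}{1+t},\qquad1,\qquad\ln(1+t),\qquad t.
$$

Multiplying a vanishing combination of the columns by $1+t$ gives a function

$$
P(t)+\mu\ln t+\nu(1+t)\ln(1+t)
$$

with five positive zeros, where $P$ is a combination of $1$, $1+t$ and $t(1+t)$. Its third derivative, $2\mu/t^3-\nu/(1+t)^2$, has at least two positive zeros. Since $t^3/(1+t)^2$ is strictly increasing, $\mu=\nu=0$. Then $P$ has degree at most two and five zeros, so the combination is trivial. This proves (B.3).

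**Proof of part 1:** Let $s=N^{-1/2}$. All sales are positive with probability tending to one. By the central limit theorem and the delta method, $(\ln q-y(s))/s$ converges in distribution to a vector of independent normal variables with means $t$ and variances $1/t$. So the event that all sales are positive and

$$
\|\ln q-y(s)\|<cs/100
$$

has a positive limiting probability.

On this event, Lemma 1 bounds each of the ten residuals at $(\theta(s),p(\beta(s)))$ by $cs/50$. The loss there is at most $10(cs/50)^k\le(0.2\,cs)^k$.

Now let $\theta\in W$ and let $f$ be arbitrary. For large $N$, (B.3) gives $\|\ln q-F(\theta)\|\ge0.99\,cs$ on the same event. By Lemma 1, $\rho\ge0.33\,cs$, so the loss is at least $(0.33\,cs)^k$. Hence $(\theta,f)$ is not a minimizer.

**Proof of part 2:** When $N=(n+1)(n+2)\cdots(n+5)$ for an integer $n\ge1$, take the integers $\bar s_t=Nnt/(n+t)$, so that $\ln q=y(1/n)$. For all other $N$, take $\bar s_t=Nt$. These sales satisfy (3.2).

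By Lemma 1, zero loss is attained for every $N$, with $\theta=\theta(1/n)$ in the first case and $\theta=\theta^*$ in the second. In the first case every minimizer has $\rho=0$, and so $F(\theta)=y(1/n)$. For large $n$, (B.3) then forces $\theta\notin W$. □
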